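# Why Orthogonal Routing Is Optimal: Variational Inference, Information, and Gaussian Isoperimetry in MoE

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) layers rely on Top-$k$ routing, load balancing and, increasingly, orthogonality regularization. Su and Liu examined these mechanisms through Bayesian, information-theoretic and geometric lenses, taking orthogonality as an assumption. For isotropic Gaussian tokens, we derive it. We first prove that, once the aggregated posterior matches the prior, the optimized evidence lower bound is *concave in the Gram matrix of the experts*. Symmetric priors therefore make orthogonal experts globally optimal. We then prove a sharp bound on input–route mutual information, valid for nonlinear routers, whose equality cases are linear softmax routers. Its zero-temperature limit is a *vector-valued Gaussian isoperimetric inequality*. This contains the multi-bubble inequality of Milman and Neeman and extends it to any number of cells with Euclidean interface costs. In particular, orthogonal Top-$k$ routing is the most stable router that uses all routes equally often.

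## 1 Introduction

MoE layers increase model capacity by evaluating only $k$ of $n$ experts per token (Shazeer et al., 2017). Auxiliary losses or adaptive biases spread the tokens across experts (Fedus et al., 2022; Wang et al., 2024). Recent methods also push the experts toward orthogonality (Guo et al., 2025).

Su and Liu (2026) interpret load balancing as matching the aggregated posterior to a prior, and the router as a communication channel. They also show that Top-$k$ selection is optimal *given* orthonormal experts. None of these results compares one geometry with another. Such a comparison is delicate: low-rank routers can already balance Gaussian tokens exactly (Wong et al., 2026). Two questions remain.

***Do the variational and information-theoretic objectives themselves select orthogonality?***

***Can a different router, however nonlinear, be more stable than orthogonal Top-$k$ routing?***

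We study both questions for isotropic Gaussian tokens and any number of experts. Under the Bayesian lens, prior matching makes expert design a convex problem. For priors symmetric under signs and permutations, its suboptimality gap is comparable to the orthogonality penalty (Theorems 3.1 and 3.2). Under the information lens, orthogonal routers are the equality cases of a sharp inequality (Theorem 4.1). They also maximize the mutual information of the Top-$k$ channel when the gates are sharp (Theorem 6.1). Under the geometric lens, we prove
$$
\mathbb E\langle f(X),X'\rangle\le \mathbb E\|\nabla f(X)\|_*
$$
for vector-valued $f$ and *arbitrarily coupled* standard Gaussians $X,X'$, where $\|\cdot\|_*$ is the nuclear norm (Theorem 5.1). This answers the second question in the negative for routers with the same route distribution (Theorem 5.3).

The closest earlier result is the Gaussian multi-bubble theorem of Milman and Neeman (2022). It states that, for $2\le n\le d+1$, the partitions of $\mathbb R^d$ into $n$ cells of given positive Gaussian measures with least Gaussian perimeter are, up to null sets, exactly the Voronoi partitions of $n$ equidistant points. This covers Top-1 routing. We recover its inequality by a different method and extend it to every power diagram, including the $\binom nk$ cells of Top-$k$ routing. Two other results are related but not used. The weak simplex conjecture, whose proof was announced by Mulgund (2026), constrains norms where we constrain loads. Concavity in a Gram matrix is also known for the mutual information of additive Gaussian channels (Reeves et al., 2018).

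Our proofs build on two existing ideas. The first is matrix-valued log-concavity (Raufi, 2013; Cordero-Erausquin, 2019), a real counterpart of Berndtsson (2009). We apply it to the softmax covariance matrix and identify the resulting curvature with the second derivative of the variational objective. The second is the Brownian interpolation used for scalar Gaussian inequalities by Capitaine et al. (1997) and Barthe and Maurey (2000).

## 2 Preliminaries

This section defines routers, prior matching and the routing value. Throughout, $X\sim N(0,I_d)$ and logarithms are natural.

### 2.1 Gates and Prior Matching

Let $\mathcal A\subset\mathbb R^n$ be a finite set of at least two gate vectors, with a prior $\nu$ of full support. The main example is the set of Top-$k$ routes,
$$
\mathcal A_k=\{\mathbf 1_S: S\subseteq\{1,\dots,n\},\ |S|=k\},\qquad 1\le k<n .
$$
A *router* is a conditional law $q(a\mid x)$ for a gate $A\in\mathcal A$. It is *matched* if $A\sim\nu$. For $\mathcal A_1$ with the uniform prior, this is exact load balancing. For $k>1$ it balances whole routes. We write $\Sigma(x)=\operatorname{Cov}(A\mid X=x)$.

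### 2.2 Linear and Orthogonal Routers

A *linear router* has weights $W\in\mathbb R^{n\times d}$, with rows $w_i$ of mean $\bar w$, and biases $b_a$:
$$
q(a\mid x)\propto\exp\big(\langle a,Wx\rangle+b_a\big).
$$
On $\mathcal A_1$ this is softmax routing. On $\mathcal A_k$ it is a soft Top-$k$ rule.

On $\mathcal A_k$, adding one vector to every row leaves the router unchanged. We therefore call $W$ *orthogonal at scale $\beta$* if $\|w_i-w_j\|^2=2\beta^2$ for all $i\ne j$. When $d\ge n$, such rows become orthogonal vectors of length $\beta$ after a common shift.

### 2.3 The Routing Value

For $K=WW^\top$, define
$$
C(K)=\max_{q\ \text{matched}}\big\{\mathbb E\langle A,WX\rangle-I(X;A)\big\}. \tag{1}
$$
This is an entropic optimal transport problem. Appendix A recalls why it depends only on $K$ and why the matched linear router with weights $W$ attains it.

## 3 The Bayesian Lens

In this section we show that prior matching turns expert design into a convex problem, and we solve it for symmetric priors.

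### 3.1 Prior Matching as a Source of Concavity

**Theorem 3.1 (Gram Concavity).** *For every $\mathcal A$ and $\nu$, the function $C$ is concave on the positive semidefinite cone. Along any segment $K_s=K+sD$ in the cone,*
$$
-\frac{\kappa}{2}\ \le\ \frac{d^2}{ds^2}C(K_s)\ \le\ -\frac{\kappa}{2(1+2R^2)} .
$$
*Here $R^2=\max_{a\in\mathcal A}a^\top K_sa$, and $\kappa=\mathbb E\operatorname{tr}(D\Sigma D\Sigma)$ is computed under the optimal router for $K_s$.*

Matching is essential. Without it, the zero-temperature value on $\mathcal A_1$ is $\mathbb E\max_i\langle w_i,X\rangle$. Two antipodal rows carrying total squared norm $n-1$ give $\sqrt{(n-1)/\pi}$. Averaging their Gram matrix over permutations gives at most $\sqrt{2\log n}$, so concavity fails for large $n$.

*Proof.* See Appendix B. ∎

### 3.2 Orthogonality as the ELBO Optimum

Let $\mathbf E=[e_1,\dots,e_n]\in\mathbb R^{d\times n}$ hold the expert outputs, and take $X$ as the reconstruction target. For $\tau\ge0$, set
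$$
\mathcal R_\tau(\mathbf E)=\inf_{q\ \text{matched}}\Big\{\tfrac12\mathbb E\|X-\mathbf EA\|^2+\tau I(X;A)\Big\}.
$$
For the likelihood $N(\mathbf Ea,\tau I_d)$, the best matched evidence lower bound (ELBO) equals $-\mathcal R_\tau/\tau$ up to a constant. The aggregated-prior objective of Su and Liu adds $I(X;A)$ to the ELBO, so it corresponds to $\mathcal R_0$. Their full orthogonality penalty for unit-norm experts is $\mathcal L_o(\mathbf E)=\sum_{i\ne j}\langle e_i,e_j\rangle^2$.

**Theorem 3.2 (Optimality of Orthogonal Experts).** *Let $d\ge n$ and $\tau\ge0$.*

1. *$\mathcal R_\tau$ is a convex function of $\mathbf E^\top\mathbf E$, and every local minimizer over $\mathbb R^{d\times n}$ is global.*
2. *Suppose $\nu$ is invariant under permutations and sign changes of coordinates. Then orthonormal experts $\mathbf E_\perp$ minimize $\mathcal R_\tau$ among unit-norm experts. For $\tau>0$ there are $c_1,c_2>0$, depending only on $\nu$ and $\tau$, with*
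$$
c_1\mathcal L_o(\mathbf E)\le\mathcal R_\tau(\mathbf E)-\mathcal R_\tau(\mathbf E_\perp)\le c_2\mathcal L_o(\mathbf E).
$$
3. *Suppose the gates are probability vectors and $\nu$ is permutation invariant. Replacing $\mathbf E$ by a centered regular simplex with the same $\sum_i\|e_i-\bar e\|^2$ does not increase $\mathcal R_\tau$. For $\tau>0$ it strictly decreases $\mathcal R_\tau$ unless $\mathbf E$ already has this form.*
4. *Let $\tau=0$ and let the gates be $k$-sparse. For the optimal experts in part 2, some optimal router uses only the $k$ largest values of $|\langle e_i,X\rangle|$. In part 3 the same holds with $\langle e_i,X\rangle$.*

Thus one variational problem produces both orthogonality and Top-$k$ selection. The simplex in part 3 is an orthogonal system with its mean removed.

*Proof.* See Appendix C. ∎

## 4 The Information-Theoretic Lens

We now allow nonlinear routers and bound the information they transmit.

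### 4.1 A Sharp Information Inequality

Call a router *soft* if its probabilities are positive and locally Lipschitz and its input sensitivity
$$
J(q)=\mathbb E\sum_{a\in\mathcal A}\frac{\|\nabla_xq(a\mid X)\|^2}{q(a\mid X)}
$$
is finite. This is the Fisher information of the route about the token.

**Theorem 4.1 (Routing Information Inequality).** *For every matched soft router $q$ and every $K\succeq0$,*
$$
I(X;A)\le\tfrac12J(q)+\tfrac12\mathbb E\operatorname{tr}\big(K\Sigma(X)\big)-C(K). \tag{2}
$$
*Equality holds if and only if $q$ is a linear router whose Gram matrix $WW^\top$ agrees with $K$ as a quadratic form on $\operatorname{span}(\mathcal A-\mathcal A)$.*

At $K=0$, this is the logarithmic Sobolev inequality of Gross (1975), summed over routes, and only constant routers attain equality. The additional terms make every linear softmax router an equality case for its own $K$.

*Proof.* See Appendix D. ∎

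### 4.2 Orthogonality as Information Maximization

Take $\mathcal A_k$ with the uniform prior. Define the ambiguity $\mathcal V(q)=\mathbb E\operatorname{tr}\Sigma(X)$. It is the expected number of experts that change when the route of a token is drawn a second time. Let $q_\beta$ be the linear router with $W=\beta I_n$ and zero biases, where $\beta>0$.

**Corollary 4.2 (Optimality of Orthogonal Routers).**

1. *Among matched soft routers with $J\le J(q_\beta)$ and $\mathcal V\le\mathcal V(q_\beta)$, the router $q_\beta$ maximizes $I(X;A)$.*
2. *Among matched linear routers with $\sum_i\|w_i-\bar w\|^2\le(n-1)\beta^2$, it maximizes $I(X;A)-\beta^2\mathcal V$.*

*In both cases the input dimension is arbitrary, and every maximizer is linear and orthogonal at scale $\beta$.*

For $k=1$ we have $\mathcal V=1-\mathbb E\|q(\cdot\mid X)\|_2^2$. The objective in part 2 is then Shannon information plus $\beta^2$ times the collision probability, up to a constant.

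*Proof.* See Appendix D. ∎

## 5 The Geometric Lens: From Soft Gates to Hard Boundaries

A deterministic router $f:\mathbb R^d\to\mathcal A$ partitions the token space. Call it *regular* if its cells have locally finite perimeter, as polyhedral cells do. Let $s_f(a,a')$ be the Gaussian surface area of the common reduced boundary of the cells of $a$ and $a'$, and put
$$
\operatorname{Per}(f)=\sum_{\{a,a'\}}\|a-a'\|\,s_f(a,a').
$$

### 5.1 Vector-Valued Isoperimetry

**Theorem 5.1 (Vector-Valued Gaussian Isoperimetry).** *Let $X\sim N(0,I_d)$ and $X'\sim N(0,I_n)$ have any joint law. For every Lipschitz $f:\mathbb R^d\to\mathbb R^n$,*
$$
\mathbb E\langle f(X),X'\rangle\le\mathbb E\|\nabla f(X)\|_* .
$$
*For every regular deterministic router, $\mathbb E\langle f(X),X'\rangle\le\operatorname{Per}(f)$. Both are equalities when $X'=X$ and $f$ is the gradient of a convex function.*

For $n=1$ and an indicator $f$, this is the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975).

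**Corollary 5.2 (Power Diagrams Are Minimizers).** *For any finite $\mathcal A\subset\mathbb R^n$ and any biases, let $f_*(x)=\arg\max_{a}\{\langle a,x\rangle+b_a\}$. Every regular $f:\mathbb R^d\to\mathcal A$ whose cells have the same Gaussian measures as those of $f_*$ satisfies $\operatorname{Per}(f)\ge\operatorname{Per}(f_*)$.*

The choice $\mathcal A=\mathcal A_1$ gives the multi-bubble inequality. In general, the number of cells may exceed the dimension by any amount.

### 5.2 The Most Stable Router

For $\mathcal A_k$, define the *swap rate*
$$
\operatorname{Swap}(f)=\sum_{\{S,S'\}}|S\setminus S'|\;s_f(\mathbf 1_S,\mathbf 1_{S'}).
$$
It weights each decision boundary by the number of experts replaced on crossing it. Let $\mu_{n,k}$ be the expected sum of the $k$ largest of $n$ independent standard Gaussians.

**Theorem 5.3 (Stability of Orthogonal Top-$k$).** *For any $b\in\mathbb R^n$, the router $x\mapsto\operatorname{Top\text{-}}k(x+b)$ on $\mathbb R^n$ has the least swap rate among all regular routers, in any input dimension, with the same route distribution. In particular, uniformly distributed routes force*
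$$
\operatorname{Swap}(f)\ge\mu_{n,k}/\sqrt2,
$$
*and orthogonal Top-$k$ routing attains this value.*

Balancing individual experts would not suffice. For $k=n/2$, choosing between two complementary routes by the sign of $x_1$ balances every expert. Its swap rate $n/(2\sqrt{2\pi})$ is smaller than the bound by a factor tending to $\sqrt2$.

*Proof of Theorem 5.1, Corollary 5.2 and Theorem 5.3.* See Appendix E. ∎

## 6 Closing the Circle: From Boundaries to Channel Capacity

We return to the channel studied by Su and Liu. Fix $2\le k\le n$. Draw one expert $Z$ from the renormalized Top-$k$ softmax of $\beta(WX+b)$, and write $I_\beta(W,b)=I(X;Z)$. Call $W$ *admissible* if $\sum_i\|w_i-\bar w\|^2\le n-1$. No balance condition is imposed.

**Theorem 6.1 (Capacity under Sharp Gating).** *As $\beta\to\infty$,*
$$
I_\beta(I_n,0)=\log n-\frac{\pi^2\mu_{n,1}}{6\beta}+o(1/\beta).
$$
*Fix an admissible $W$ and any $b$. Unless $W$ is orthogonal at scale $1$ and all biases are equal, $I_\beta(W,b)<I_\beta(I_n,0)$ for all sufficiently large $\beta$.*

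*The restriction on $\beta$ is necessary: for $n=3$, $k=2$ and every sufficiently small $\beta>0$, some admissible router has $I_\beta(W,b)>I_\beta(I_3,0)$.*

With sharp gates, maximizing information therefore yields both load balance and orthogonality.

*Proof.* See Appendix F. ∎

## 7 Conclusion and Discussion

### 7.1 Conclusion

For Gaussian tokens, a single curvature inequality connects the three lenses. It makes the matched ELBO concave in the Gram matrix, identifies softmax routers as information extremizers, and shows that power diagrams have the least weighted boundary. Symmetry then selects orthogonality.

### 7.2 Discussion

First, load balancing affects the optimization landscape as well as expert utilization, since concavity fails without it. Second, for $k>1$ the stability guarantee needs balanced routes, which per-expert counts do not measure. Third, for Gaussian tokens with a general nondegenerate covariance, the router results apply after whitening, so the whitened metric is the one in which to measure orthogonality.

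## Limitations and Future Work

All results assume Gaussian tokens, and Theorem 3.2 treats expert outputs as fixed vectors. Trained models can benefit from overlapping experts (Tian et al., 2026), and we make no empirical claim about them. We have not proved that orthogonal dense softmax maximizes Shannon information alone, under a norm budget, at every temperature. Corollary 4.2 involves the ambiguity term, and Theorem 6.1 needs large $\beta$. We also leave open the equality cases of Theorem 5.3 for $1<k<n-1$.

## References

- Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- Barthe, F. and Maurey, B. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
- Berndtsson, B. Curvature of vector bundles associated to holomorphic fibrations. *Ann. of Math.*, 2009.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
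- Capitaine, M., Hsu, E. P., and Ledoux, M. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.*, 1997.
- Cordero-Erausquin, D. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.*, 2019.
- Fedus, W., Zoph, B., and Shazeer, N. Switch Transformers. *JMLR*, 2022.
- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Guo, H. et al. Advancing expert specialization for better MoE. 2025.
- Milman, E. and Neeman, J. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 2022.
- Mulgund, A. Stochastic domination of Gaussian maxima. Preprint, 2026.
- Raufi, H. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. Preprint, 2013.
- Reeves, G., Pfister, H. D., and Dytso, A. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
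- Shazeer, N. et al. Outrageously large neural networks. *ICLR*, 2017.
- Su, Y. and Liu, Y. Towards a unified theory of MoE: Variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.
- Sudakov, V. N. and Tsirelson, B. S. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 1974.
- Tian, H., Xu, B., and Li, S. Beyond geometric complementarity: Coherent overlap in sparse mixture-of-experts routing. arXiv:2607.28308, 2026.
- Wang, L. et al. Auxiliary-loss-free load balancing strategy for mixture-of-experts. Preprint, 2024.
- Wong, H., Goel, S., and Boix-Adserà, E. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.

## Appendix A. Duality and the Curvature Lemma

### A.1 Duality

List $\mathcal A=\{a_0,\dots,a_m\}$, and let $\Gamma\in\mathbb R^{m\times n}$ have rows $(a_i-a_0)^\top$. Identify a positive probability vector with $v=(v_1,\dots,v_m)$, where $v_0=1-\sum_{i\ge1}v_i$. On $\mathbb R^m$, define
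$$
\Phi(h)=\log\Big(1+\sum_ie^{h_i}\Big),\qquad p=\nabla\Phi,\qquad g=\nabla^2\Phi=\operatorname{diag}(p)-pp^\top .
$$
Then $0\prec g\preceq I$, and all derivatives of $\Phi$ of positive order are bounded. For $G\succeq0$, put
$$
\Psi_G(b)=\mathbb E_{h\sim N(0,G)}\Phi(b+h),\qquad F(G,v)=\min_b\{\Psi_G(b)-\langle b,v\rangle\}.
$$
The objective is strictly convex. It is coercive because $\Psi_G(b)\ge\max(0,b_1,\dots,b_m)$. Its unique minimizer $b(G,v)$ solves $\nabla\Psi_G(b)=v$. Also $F(0,v)=H(v)$, the Shannon entropy.

Take $G=\Gamma K\Gamma^\top$. For a matched router and any $b$, the Gibbs variational inequality gives
$$
\mathbb E\langle A-a_0,WX\rangle+\langle b,\nu\rangle+H(A\mid X)\le\Psi_G(b).
$$
At $b=b(G,\nu)$, the linear router is matched and attains equality. Since $\mathbb EX=0$,
$$
C(K)=F(\Gamma K\Gamma^\top,\nu)-H(\nu). \tag{3}
$$
For this router $\Sigma=\Gamma^\top g\Gamma$, with $g$ evaluated at $b+\Gamma WX$.

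### A.2 The Curvature Lemma

Square brackets denote contraction with a symmetric matrix. Thus $\nabla^3\Psi[D]$ is a vector, $\nabla^4\Psi[D]$ is a matrix, and $\nabla^4\Psi[D,D]$ is a scalar. At a point $b$, with $\Psi=\Psi_G$ and $L=\nabla^2\Psi(b)$, define
$$
\mathcal K(D)=\big\langle\nabla^3\Psi[D],L^{-1}\nabla^3\Psi[D]\big\rangle-\nabla^4\Psi[D,D].
$$

**Lemma A.1.** *Let $G=VV^\top$ with $V\in\mathbb R^{m\times d}$, and let $R>0$ satisfy $V^\top g(h)V\preceq R^2I$ for all $h$. Put $\kappa=\mathbb E\operatorname{tr}(DgDg)$, with $g$ evaluated at $b+VX$. Then*
$$
\frac{2\kappa}{1+2R^2}\le\mathcal K(D)\le2\kappa .
$$

Steps 2 and 3 below follow the $L^2$ method of Cordero-Erausquin (2019). The positivity in Step 2 is a real form of the classical Nakano semipositivity of the Fubini–Study metric.

*Proof.* **Step 1: softmax identities.** Let $\xi\in\mathbb R^m$ be the $i$-th basis vector with probability $p_i$, and zero otherwise. The derivatives of $\Phi$ are the cumulants of $\xi$. Writing $\circ$ for the entrywise product, we have $\langle y,\xi\rangle\langle u,\xi\rangle=\langle y\circ u,\xi\rangle$. The third cumulant therefore gives, for the derivative in direction $y$,
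$$
g^{-1}(\partial_yg)u=y\circ u-\langle y,p\rangle u-\langle u,p\rangle y. \tag{4}
$$
Let $r=(D_{ii})_i-2Dp$. Then $(\xi-p)^\top D(\xi-p)=\langle r,\xi\rangle+p^\top Dp$, so
$$
\nabla^3\Phi[D]=gr,\qquad\nabla^4\Phi[D,D]=r^\top gr-2\operatorname{tr}(DgDg).
$$
Regard $p,g,r$ as functions of $x$ through $h=b+Vx$. Let $\mathcal H$ be the Hilbert space of maps $\mathbb R^d\to\mathbb R^m$ with inner product $\langle u,u'\rangle_{\mathcal H}=\mathbb E[u^\top gu']$. Since $L=\mathbb Eg$, the projection of $r$ onto the constants is $c=L^{-1}\mathbb E[gr]$. Hence
$$
\mathcal K(D)=2\kappa-\|r-c\|_{\mathcal H}^2. \tag{5}
$$
This proves the upper bound.

**Step 2: integration by parts.** The adjoint of $\partial_j=\partial/\partial x_j$ in $\mathcal H$ is
$$
\delta_ju=-\partial_ju+x_ju-g^{-1}(\partial_jg)u .
$$
Let $V_j$ be the columns of $V$. From (4) and $\partial_lp=gV_l$,
$$
(\partial_l\delta_j-\delta_j\partial_l)u=\mathbf 1\{j=l\}\,u+(V_j^\top gV_l)\,u+(u^\top gV_l)\,V_j .
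$$
For $u\in C_c^\infty$, put $u_j=\partial_ju$ and $\square u=\sum_j\delta_ju_j$. Then
$$
\begin{aligned}
\|\square u\|_{\mathcal H}^2&=\sum_{j,l}\langle\partial_l\delta_ju_j,u_l\rangle_{\mathcal H}\\
&=\sum_{j,l}\|\partial_j\partial_lu\|_{\mathcal H}^2+\sum_j\|u_j\|_{\mathcal H}^2
+\mathbb E\sum_{j,l}\Big[(V_j^\top gV_l)(u_j^\top gu_l)+(u_j^\top gV_l)(V_j^\top gu_l)\Big].
\end{aligned}
$$
Set $T=g^{1/2}\big(\sum_ju_jV_j^\top\big)g^{1/2}$ and $S=(T+T^\top)/2$. The last sum equals $\operatorname{tr}(T^\top T)+\operatorname{tr}(T^2)=2\|S\|_F^2$. Moreover,
$$
\|S\|_F^2\le\|T\|_F^2\le R^2\sum_ju_j^\top gu_j .
$$
Therefore
$$
\|\square u\|_{\mathcal H}^2\ge(2+R^{-2})\,\mathbb E\|S\|_F^2. \tag{6}
$$

**Step 3: density.** Suppose $f\in\mathcal H$ is orthogonal to every $\square u$ with $u\in C_c^\infty$. Then $\square f=0$ in the sense of distributions. The operator $\square$ is $-\Delta$ plus first-order terms with smooth coefficients, so $f$ is smooth. For a scalar cutoff $\chi\in C_c^\infty$,
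$$
\sum_j\|\partial_j(\chi f)\|_{\mathcal H}^2=\langle\square f,\chi^2f\rangle_{\mathcal H}+\mathbb E\big[\|\nabla\chi\|^2f^\top gf\big]\le\|\nabla\chi\|_\infty^2\|f\|_{\mathcal H}^2 .
$$
Take $\chi=1$ on growing balls, with $\|\nabla\chi\|_\infty\to0$. It follows that $f$ is constant. Since $r-c$ is orthogonal to the constants, it is a limit in $\mathcal H$ of functions $\square u$.

**Step 4: conclusion.** We have $\partial_jr=-2DgV_j$. By Cauchy–Schwarz and (6),
$$
\langle r-c,\square u\rangle_{\mathcal H}=\sum_j\langle\partial_jr,u_j\rangle_{\mathcal H}
=-2\,\mathbb E\operatorname{tr}\big(g^{1/2}Dg^{1/2}S\big)\le\frac{2\sqrt\kappa}{\sqrt{2+R^{-2}}}\,\|\square u\|_{\mathcal H}.
$$
Letting $\square u\to r-c$ gives $\|r-c\|_{\mathcal H}^2\le4\kappa R^2/(1+2R^2)$. Substituting in (5) proves the lower bound. ∎

## Appendix B. Proof of Theorem 3.1

Put $G_s=\Gamma K_s\Gamma^\top$ and $\tilde D=\Gamma D\Gamma^\top$. Gaussian interpolation gives $\partial_s\Psi_{G_s}=\frac12\operatorname{tr}(\tilde D\,\nabla^2\Psi_{G_s})$, and likewise for all derivatives of $\Psi_{G_s}$.

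By the implicit function theorem, $b_s=b(G_s,\nu)$ is smooth in $s$, with $b_s'=-\frac12L^{-1}\nabla^3\Psi[\tilde D]$. Differentiating (3),
$$
\frac d{ds}C(K_s)=\tfrac12\operatorname{tr}(\tilde DL), \tag{7}
$$
$$
\frac{d^2}{ds^2}C(K_s)=\tfrac14\nabla^4\Psi[\tilde D,\tilde D]+\tfrac12\langle\nabla^3\Psi[\tilde D],b_s'\rangle=-\tfrac14\mathcal K(\tilde D).
$$
Write $K_s=WW^\top$ and $V=\Gamma W$. Then $V^\top gV$ is a covariance matrix of $W^\top A$, so its norm is at most $\max_aa^\top K_sa$. Also $\operatorname{tr}(\tilde Dg\tilde Dg)=\operatorname{tr}(D\Sigma D\Sigma)$. Lemma A.1 gives both bounds, with $R=0$ obtained as a limit. ∎

## Appendix C. Proof of Theorem 3.2

**Part 1.** Let $K=\mathbf E^\top\mathbf E$. For $\tau>0$, expanding the square gives
$$
\mathcal R_\tau=\tfrac d2+\tfrac12\operatorname{tr}\big(K\,\mathbb E_\nu AA^\top\big)-\tau C(K/\tau^2),
$$
which is convex by Theorem 3.1. Since $0\le\mathcal R_\tau-\mathcal R_0\le\tau H(\nu)$, convexity and the non-strict optimality claims below pass to $\tau=0$.

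As $d\ge n$, we can write $\mathbf E=UK^{1/2}$ with $U^\top U=I_n$. Every positive semidefinite $K'$ near $K$ is the Gram matrix of the nearby dictionary $UK'^{1/2}$. A local minimum in $\mathbf E$ is thus a local, and hence global, minimum in $K$.

**Part 2.** Let $\tau>0$. The gradient of $\mathcal R_\tau$ at $K=I$ commutes with all signed permutations, so it is a multiple of $I$. For unit-norm experts, $D=K-I$ has trace zero and $\|D\|_F^2=\mathcal L_o$. The first derivative along $I+sD$ therefore vanishes at $s=0$.

Every route has positive probability, so the range of $\Sigma(x)$ is $\operatorname{span}(\mathcal A-\mathcal A)$. This nonzero invariant subspace is $\mathbb R^n$. Hence $\kappa>0$ whenever $D\ne0$. By continuity and compactness, $\kappa/\|D\|_F^2$ is bounded above and below by positive constants as the base point ranges over correlation matrices. Integrating the bounds of Theorem 3.1 twice proves the claim.

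**Part 3.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We have $\mathbf EA=\bar e+\mathbf E\Pi A$ and $\mathbb E\,\Pi A=0$, so
$$
\mathcal R_\tau(\mathbf E)=\mathcal R_\tau(\mathbf E\Pi)+\tfrac12\|\bar e\|^2 .
$$
The average of $\Pi K\Pi$ over permutations is $\alpha\Pi$, where $\alpha=\operatorname{tr}(\Pi K\Pi)/(n-1)$. This is the Gram matrix of the stated simplex, and Jensen's inequality applies. Here $\operatorname{span}(\mathcal A-\mathcal A)=\mathbf 1^\perp$. For $\tau>0$, convexity is therefore strict in every direction $D=\Pi D\Pi\ne0$.

**Part 4.** For these experts, the scores $h=\mathbf E^\top X$ have a law invariant under the relevant group. We may assume $\mathbf E\neq0$. Take a coupling of $h$ and $A\sim\nu$ that maximizes $\mathbb E\langle A,h\rangle$, and apply one uniformly random group element to both.

Now replace $A$ by the almost surely unique point of its orbit that maximizes $\langle\cdot,h\rangle$. The new gate has an invariant law and the same orbit distribution, so its law is $\nu$. The objective has not decreased. By the rearrangement inequality, the support of the new gate lies in the stated Top-$k$ set. ∎

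## Appendix D. Proofs of Theorem 4.1 and Corollary 4.2

### D.1 Proof of Theorem 4.1

Let $G=\Gamma K\Gamma^\top$, and view $q$ as a map into $\mathbb R^m$.

**Step 1: interpolation.** For $0\le t<1$, define
$$
v(t,x)=\mathbb E\,q(x+\sqrt{1-t}\,X),\qquad M=\nabla_xv,\qquad\Psi=\Psi_{(1-t)G},
$$
$$
b=b\big((1-t)G,v\big),\qquad L=\nabla^2\Psi(b),\qquad N=\nabla_xb=L^{-1}M,\qquad D=NN^\top-G,
$$
$$
U=F\big((1-t)G,v\big),\qquad Q=\operatorname{tr}(GL)+\operatorname{tr}(M^\top L^{-1}M).
$$
These functions are smooth. The operator $\mathsf H=\partial_t+\frac12\Delta_x$ annihilates $v$ and $M$. Using (7) and $\nabla_v^2F=-L^{-1}$, we obtain
$$
\mathsf HU=-\tfrac12Q. \tag{8}
$$

**Step 2: $\mathsf HQ\ge0$.** Apply $\mathsf H$ to $v=\nabla\Psi(b)$ and to $L=\nabla^2\Psi(b)$. The chain rule gives
$$
0=L\,\mathsf Hb+\tfrac12\nabla^3\Psi[D],\qquad
\mathsf HL=\partial_{\mathsf Hb}\nabla^2\Psi+\tfrac12\nabla^4\Psi[D].
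$$
Hence $\operatorname{tr}(D\,\mathsf HL)=-\frac12\mathcal K(D)$.

As a function of $(M,L)$, the quantity $Q$ has $L$-gradient $G-NN^\top=-D$. Its second derivative in a direction $(\dot M,\dot L)$ is
$$
2\operatorname{tr}\big[(\dot M-\dot LN)^\top L^{-1}(\dot M-\dot LN)\big].
$$
Since $\partial_jM-(\partial_jL)N=L\,\partial_jN$, Lemma A.1 yields
$$
\mathsf HQ=\tfrac12\mathcal K(D)+\sum_j\operatorname{tr}\big(\partial_jN^\top L\,\partial_jN\big)\ge0. \tag{9}
$$

**Step 3: integrability.** Evaluate all functions along a standard Brownian motion $(X_t)_{0\le t\le1}$, and use subscripts $t$ for the resulting processes. Finiteness of $J$ implies that $\nabla q$ is square integrable. Hence
$$
v_t=\mathbb E[q(X_1)\mid\mathcal F_t],\qquad M_t=\mathbb E[\nabla q(X_1)\mid\mathcal F_t].
$$
With $z_0=0$, we have $z^\top gz=\sum_{0\le i<j\le m}p_ip_j(z_i-z_j)^2$. Also, each ratio $p_i(b+h)/p_i(b)$ lies between $e^{-2\|h\|_\infty}$ and $e^{2\|h\|_\infty}$. Averaging over $h$ shows that
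$$
L\succeq c\,(\operatorname{diag}(v)-vv^\top)
$$
for a constant $c>0$ depending only on $G$. By conditional Cauchy–Schwarz,
$$
0\le Q_t\le\operatorname{tr}G+\frac1c\sum_{i=0}^m\frac{\|\nabla v_i\|^2}{v_i}(t,X_t)
\le\operatorname{tr}G+\frac1c\,\mathbb E\Big[\sum_{i=0}^m\frac{\|\nabla q_i\|^2}{q_i}(X_1)\Bigm|\mathcal F_t\Big].
$$
The right side is a uniformly integrable martingale. Itô's formula, localization and (9) now show that $\mathbb EQ_t$ is nondecreasing, with increments $\mathbb E\int\mathsf HQ\,dt$.

As $t\to1$, almost surely $v_t\to q(X_1)$, $M_t\to\nabla q(X_1)$ and $L_t\to(\operatorname{diag}(q)-qq^\top)(X_1)$. Consequently
$$
\mathbb EQ_t\uparrow\mathbb E\operatorname{tr}(K\Sigma)+J(q).
$$

**Step 4: conclusion.** The process $U_t$ is bounded. It starts at $F(G,\nu)$ and tends to $H(q(X_1))$. By (8),
$$
F(G,\nu)=H(A\mid X)+\tfrac12\int_0^1\mathbb EQ_t\,dt\le H(A\mid X)+\tfrac12\mathbb E\operatorname{tr}(K\Sigma)+\tfrac12J(q).
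$$
Together with (3), this is (2).

**Step 5: equality.** Equality forces $\mathbb EQ_t$ to be constant. By continuity, $\mathsf HQ=0$ on $(0,1)\times\mathbb R^d$. By (9) and the lower bound in Lemma A.1, $D=0$ and $N$ does not depend on $x$.

Thus $b(t,\cdot)$ is affine, with $NN^\top=G$. As $t\to1$, it converges pointwise to the log-odds $(\log(q_i/q_0))_i$. These are therefore affine, with a slope $N$ satisfying $NN^\top=\Gamma K\Gamma^\top$. The range of $N$ lies in that of $\Gamma$, so $N=\Gamma W$ for some $W$. Then $\Gamma(WW^\top-K)\Gamma^\top=0$, as claimed.

Conversely, a linear router has $\nabla_x\log q(a\mid x)=W^\top(a-\mathbb E[A\mid X=x])$. Gaussian integration by parts and optimality in (1) give, for a matched linear router,
$$
J=\mathbb E\operatorname{tr}(WW^\top\Sigma)=\mathbb E\langle A,WX\rangle,\qquad C(WW^\top)=J-I(X;A). \tag{10}
$$
These identities give equality in (2). ∎

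### D.2 Proof of Corollary 4.2

Part 1 follows from Theorem 4.1 with $K=\beta^2I$, for which $q_\beta$ is an equality case.

For part 2, note that on $\mathcal A_k$ the value $C(K)$ depends only on $\Pi K\Pi$. The permutation average of $\Pi WW^\top\Pi$ is $\alpha\Pi$ with $\alpha\le\beta^2$. Concavity, together with the monotonicity implied by (7), gives
$$
C(WW^\top)\le C(\alpha\Pi)\le C(\beta^2I). \tag{11}
$$
Substitute $J=I(X;A)+C(WW^\top)$ from (10) into (2), with $K=\beta^2I$:
$$
I(X;A)-\beta^2\mathcal V\le C(WW^\top)-2C(\beta^2I)\le-C(\beta^2I).
$$
The router $q_\beta$ attains this bound. Every maximizer attains equality in (2), so it is orthogonal at scale $\beta$. ∎

## Appendix E. Proofs of Theorem 5.1, Corollary 5.2 and Theorem 5.3

### E.1 Proof of Theorem 5.1

**Step 1: smooth maps.** Let $f$ be smooth and bounded, with bounded derivatives of every order. Fix $\eta>0$. For small $\tau>0$, set
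$$
\Lambda=(\nabla f\,\nabla f^\top+\eta I)^{1/2},\qquad Y=f(X)+\sqrt\tau\,\Lambda(X)^{1/2}\zeta,
$$
where $\zeta\sim N(0,I_n)$ is independent of $(X,X')$.

Let $A$ be the point nearest to $Y$ in the finite grid $\mathcal A=\tau\mathbb Z^n\cap[-1/\tau,1/\tau]^n$, and let $\nu$ be its law. Then $\|A-Y\|_{L^2}=O(\tau)$ and $H(\nu)=O(\log(1/\tau))$. The conditional law $q$ of $A$ given $X$ is positive and smooth.

Quantization cannot increase Fisher information. The formula for the Fisher information of a Gaussian family therefore gives
$$
J(q)\le\frac1\tau\mathbb E\operatorname{tr}(\nabla f^\top\Lambda^{-1}\nabla f)+\frac12\sum_j\mathbb E\operatorname{tr}\big[(\Lambda^{-1}\partial_j\Lambda)^2\big]\le\frac1\tau\mathbb E\operatorname{tr}\Lambda+O(1).
$$
In addition,
$$
\mathbb E\operatorname{tr}\Sigma\le\mathbb E\|A-f(X)\|^2\le\tau\,\mathbb E\operatorname{tr}\Lambda+O(\tau^{3/2}).
$$

The conditional law of $A$ given $X'$ is also a matched router. Use it in (1) with $W=I/\tau$. Then apply (2) to $q$, dropping $I(X;A)\ge0$:
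$$
\begin{aligned}
\mathbb E\langle A,X'\rangle&\le\tau C(I/\tau^2)+\tau H(\nu)\\
&\le\frac\tau2J(q)+\frac1{2\tau}\mathbb E\operatorname{tr}\Sigma+\tau H(\nu)\le\mathbb E\operatorname{tr}\Lambda+o(1).
\end{aligned}
$$
Let $\tau\to0$ and then $\eta\to0$. This proves the inequality for such $f$. Density of $C_c^\infty$ in the Gaussian Sobolev space $W^{1,2}$ extends it to Lipschitz maps.

**Step 2: deterministic routers.** Assume $\operatorname{Per}(f)<\infty$. The distributional derivative $\mathrm Df$ is carried by the interfaces. On the interface between $a$ and $a'$, its density is $(a-a')\mathbf n^\top$ for a unit normal $\mathbf n$ (Ambrosio et al., 2000, §4.4). This matrix has nuclear norm $\|a-a'\|$.

Let $\varphi$ be the standard Gaussian density and $m_t$ the Mehler kernel, so that
$$
f_t(x)=\mathbb Ef\big(e^{-t}x+\sqrt{1-e^{-2t}}X\big)=\int m_t(x,y)f(y)\varphi(y)\,dy .
$$
Each $f_t$ satisfies the assumptions of Step 1. Integration by parts gives
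$$
\nabla f_t(x)=e^{-t}\int m_t(x,y)\varphi(y)\,\mathrm Df(dy).
$$
Since $m_t\ge0$ and $\mathbb E\,m_t(X,y)=1$, we get $\mathbb E\|\nabla f_t(X)\|_*\le\operatorname{Per}(f)$. Apply Step 1 and let $t\to0$, using $f_t\to f$ in Gaussian $L^2$.

**Step 3: equality.** If $f$ is the gradient of a convex function, its derivative is positive semidefinite. Its nuclear norm is then its trace. Gaussian integration by parts gives equality in both statements when $X'=X$. ∎

### E.2 Proof of Corollary 5.2

Since $f(X)$ and $f_*(X')$ have the same law, we can couple $X$ and $X'$ so that $f(X)=f_*(X')$. The map $f_*$ is the gradient of the convex function $\max_a\{\langle a,x\rangle+b_a\}$. By Theorem 5.1,
$$
\operatorname{Per}(f)\ge\mathbb E\langle f(X),X'\rangle=\mathbb E\langle f_*(X'),X'\rangle=\operatorname{Per}(f_*).\qquad∎
$$

### E.3 Proof of Theorem 5.3

Top-$k$ routing is the map $f_*$ for $\mathcal A_k$ with biases $\langle\mathbf 1_S,b\rangle$. For any two routes,
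$$
\|\mathbf 1_S-\mathbf 1_{S'}\|=\sqrt{2|S\setminus S'|}\le\sqrt2\,|S\setminus S'| .
$$
Every interface of $f_*$ with positive area exchanges exactly one expert, and there this inequality is an equality. Hence
$$
\sqrt2\operatorname{Swap}(f)\ge\operatorname{Per}(f)\ge\operatorname{Per}(f_*)=\sqrt2\operatorname{Swap}(f_*).
$$
For $b=0$ the routes are uniform, and $\operatorname{Per}(f_*)=\mathbb E\langle f_*(X'),X'\rangle=\mu_{n,k}$. ∎

## Appendix F. Proof of Theorem 6.1

**Step 1: degenerate routers.** If two rows coincide, the conditional law of $Z$ converges, as $\beta\to\infty$, to one taking at most $n-1$ values outside a null set. Then $\lim I_\beta\le\log(n-1)$. If the rows are distinct, $I_\beta$ tends to the entropy of the top-scoring index. We may therefore assume that the rows are distinct and that this index is uniform.

**Step 2: expansion.** Let $s_{ij}$ be the Gaussian area between the Top-1 cells of $i$ and $j$, and put $\ell_{ij}=\|w_i-w_j\|$. Let $\Delta_2\le\Delta_3$ be the gaps from the largest entry of $WX+b$ to the second and third largest, with $\Delta_3=\infty$ if $n=2$.

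Three scores cannot tie on a whole hyperplane. If they did, one would be a convex combination of the other two, and its cell would be null. Hence $\Pr(\Delta_3\le t)=O(t^2)$. Slicing parallel to each interface gives
$$
\Pr(\Delta_2\le t)=2t\sum_{i<j}\frac{s_{ij}}{\ell_{ij}}+o(t)\qquad(t\to0).
$$

Let $\omega(t)=\log(1+e^{-t})+t/(1+e^t)$ be the entropy of a two-expert softmax with gap $t$. Its integral over $(0,\infty)$ is $\pi^2/6$. The gate mass outside the top two experts is at most $ne^{-\beta\Delta_3}$. The gate entropy is therefore $\omega(\beta\Delta_2)+O(e^{-\beta\Delta_3/2})$, and the error has expectation $O(\beta^{-2})$.

The law of $Z$ is within $O(1/\beta)$ of uniform, so $H(Z)=\log n-O(\beta^{-2})$. Altogether,
$$
I_\beta(W,b)=\log n-\frac{\pi^2}{3\beta}\sum_{i<j}\frac{s_{ij}}{\ell_{ij}}+o(1/\beta). \tag{12}
$$

**Step 3: comparison.** Write $\mu=\mu_{n,1}$. Theorem 5.3 gives $\sum_{i<j} s_{ij}\ge\mu/\sqrt2$. Let $A$ be the Top-1 gate. By the divergence theorem, (1) and (11), for every $\tau>0$,
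$$
\sum_{i<j}s_{ij}\ell_{ij}=\mathbb E\langle A,WX\rangle\le\tau C(I/\tau^2)+\tau\log n\le\mu+\tau\log n .
$$
Let $\tau\to0$. By Cauchy–Schwarz,
$$
\sum_{i<j}\frac{s_{ij}}{\ell_{ij}}\ge\frac{\big(\sum_{i<j} s_{ij}\big)^2}{\sum_{i<j} s_{ij}\ell_{ij}}\ge\frac\mu2 .
$$
The router $(I_n,0)$ attains equality, which gives the stated expansion.

Suppose $(W,b)$ also attains equality. Then its partition has least perimeter, and $\ell_{ij}=\sqrt2$ whenever $s_{ij}>0$. Add unused input coordinates so that $d\ge n-1$. By the uniqueness theorem of Milman and Neeman stated in Section 1, the cells are the Voronoi cells of equidistant points. Every pair of cells is then adjacent, so $W$ is orthogonal at scale $1$. Uniform loads force equal biases. In all other cases the inequality is strict, and (12) proves the comparison.

**Step 4: small $\beta$.** Let $n=3$ and $k=2$. For small $\eta>0$, take the admissible rows
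$$
\lambda\big(2/\sqrt3,\,0\big),\qquad\lambda\big(-1/\sqrt3,\,\pm\eta\big),\qquad\lambda=(1+\eta^2)^{-1/2}.
$$
Set $b_2=b_3=0$, so that experts 2 and 3 have equal loads. By continuity, choose $b_1$ so that $Z$ is uniform. As $\beta\to0$, this choice can be made to converge to the value at which expert 1 is ranked last with probability $1/3$.

For this router and for the orthogonal one,
$$
I_\beta=\log\tfrac32+\tfrac{\beta^2}8\,\mathbb E\Delta_2^2+O(\beta^4).
$$
For the orthogonal router, the three squared pairwise score differences have total mean $6$. Their sum is at least twice the sum of the two squared consecutive gaps, which have equal means. Hence $\mathbb E\Delta_2^2\le3/2$.

For the new router, let $\beta\to0$ and then $\eta\to0$. Then $\mathbb E\Delta_2^2\to3\,\mathbb E(\zeta+c)_+^2$, where $\zeta\sim N(0,1)$ and $c>0$ satisfies $\Pr(\zeta+c>0)=2/3$. This limit equals $2(1+c^2)+3c\,\varphi(c)>2$. For a fixed small $\eta$, the new router therefore carries more information at every sufficiently small $\beta$. ∎
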